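# Sequential Causal Imitation Learning without the Causal Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

"Look before you leap" is sound advice for an imitator, because copying an expert who reacts to hidden cues can go badly wrong. Kumor, Zhang and Bareinboim (2021) determined when sequential imitation is possible, provided that the imitator is given the causal diagram. This paper determines when it is possible without the diagram. The imitator knows only the demonstrations, their temporal order, which variables are actions, and which variables the reward reads. It may abstain, but any policy it returns must be correct, outside a set of data distributions of measure zero. We give a necessary and sufficient graphical criterion for success, a polynomial-time test for it, and one learner that succeeds whenever it holds. Necessity holds against all learners, including those that use inequality constraints or do not clone behavior. Finally, demonstrations from a noisy copy of the expert allow imitation in every diagram that is imitable when known.

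## 1 Introduction

Learning from demonstrations spares an agent the risks of trial and error. It brings a risk of its own when the expert perceives something that the imitator does not. Causal imitation learning describes this mismatch with a diagram. Complete graphical criteria are known for one action [1] and for sequences of actions [2], with extensions to inverse reinforcement learning [3] and context-specific independences [4]. All of these take the diagram as input, and [2] names this as the first limitation of its approach. Yet the diagram must say where the unobserved confounders are, which an imitator is poorly placed to know.

For concreteness, suppose a driver sees the road $z$ and brakes by an amount $x$. Together these determine the gap $y$ to the next car, on which the reward depends. In the diagram $z\to x\to y$, $z\to y$, the policy $P(x\mid z)$ imitates the driver. But the same data could come from a world where an unrecorded horn affects both $x$ and $y$, and there the policy can fail.

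Now suppose a later event $w$ is recorded, with $y\to w$ and a hidden common cause $x\leftrightarrow w$. The four variables need not satisfy any conditional independence. They do satisfy a Verma constraint [5]: $\sum_x P(w\mid z,x,y)P(x\mid z)$ does not depend on $z$. A further confounder of $x$ and $y$ would generically destroy this constraint. In this case the demonstrations themselves certify the policy.

Earlier work on imitation without a diagram assumes that the expert's inputs are observed [6], or uses several environments [7]. For causal effects there are methods based on conditional independences [8, 9, 10, 11]. The closest to ours are Zhang's *visible edges* [8] and the resulting notion of amenability [10]. Conditional independences cannot certify the example above. Also, completeness relative to a Markov equivalence class does not limit what other learners could extract from the data.

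Our contributions are as follows. (1) We give a graphical criterion for imitation without the diagram. (2) We give a polynomial-time test for the criterion, and a single learner that succeeds whenever it holds. (3) We prove that no learner succeeds on any other diagram. Finally, we show that noisy demonstrations close the remaining gap to the known-diagram setting. Proofs of the lemmas and of necessity are in the appendices.

### 1.1 Preliminaries

Let $V$ be a set of $n$ observed variables, ordered in time, with finite domains of size at least two. Small letters denote variables and capitals denote sets. We write $A+v$ and $A-v$ for adding and removing an element, and $A_{<v}$, $A_{\le v}$ for initial segments of $A$.

A *diagram* has directed edges, which point forward in time, and bidirected edges. A pair may have both. A structural causal model (SCM) is *compatible* with a diagram if each variable is a function of its parents and of independent exogenous variables, and only variables joined by a bidirected edge share an exogenous variable. Latent endogenous variables are absorbed by latent projection [5].

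We write $pa$ for parents, $sib$ for bidirected neighbors, and $An$ for ancestors including the argument. Put $Pa(K)=K\cup pa(K)$. The *sinks* of $K$ are $snk(K)=K\setminus pa(K)$. A nonempty set is *connected* if its own bidirected edges connect it. The *c-components* of a set are its maximal connected subsets.

**Definition 1.1.** A connected set $K$ *carries* $A$ if $snk(K)\subseteq A\subseteq Pa(K)$. The family of sets carried in $G$ is $\mathcal A(G)$. Two variables are *linked* if they form a carried pair.

These are the parameterizing sets of [12] and the densely connected pairs of [13]. Every carried set $A$ has a largest carrier $K(A)$ (Lemma A.1), which is an intrinsic set in the sense of [12, 14].

Let $Q[K]=P(K\mid do(V\setminus K))$. We use four standard identities [15]:

- $Q[K]$ depends only on $Pa(K)$.
- $Q[K]$ factorizes over the c-components of $K$.
- Summing a sink $d$ out of $Q[K]$ gives $Q[K-d]$.
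- $Q[W]=P(W)$ when $W=An(W)$.

The *nested Markov model* $N(G)$ is the set of strictly positive distributions satisfying the conditional independence and Verma constraints of $G$. We need only the following published facts about it.

**Fact 1.2** [12, 14, 15].

(a) Every positive distribution $P$ generated by an SCM compatible with $G$ lies in $N(G)$. For each $A\in\mathcal A(G)$, $Q[K(A)]$ is a smooth function of $P$.

(b) $N(G)$ is the bijective image, under a polynomial map, of an open subset of Euclidean space of dimension $\sum_{A\in\mathcal A(G)}\prod_{v\in A}(|\mathrm{dom}\,v|-1)$. The inverse extends to a rational map defined on all positive distributions.

Thus $N(G)$ is an embedded manifold, cut out of the open simplex by polynomial equations. "Almost every" refers to volume on this manifold. A polynomial that vanishes on a non-null part of $N(G)$ vanishes on all of it. Hence:

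- **(N1)** Either $N(G)\subseteq N(H)$, or $N(G)\cap N(H)$ is null in $N(G)$.
- **(N2)** If $N(G)\subseteq N(H)$ and the dimensions agree, then $N(G)=N(H)$.

## 2 Sequential Imitation with an Unknown Diagram

Fix a set $X\subseteq V$ of actions and a target set $S\subseteq V$. A *policy* $\pi$ gives each action a distribution conditional on the earlier variables. It *imitates* in an SCM if $P(S\mid do(\pi))=P(S)$.

This covers a hidden reward that is an unknown function of $S$ and independent noise. It also covers a recorded reward $y$, confounded in any way, by taking $S=\{y\}$.

**Definition 2.1.** For given domains, a *learner* maps each positive distribution $P(V)$ to a policy or abstains. It is *safe* if, for every diagram $G$ and almost every $P\in N(G)$, any policy it returns imitates in every SCM compatible with $G$ that generates $P$.

A diagram $G$ is *learnable* if, for every choice of domains, some safe learner returns a policy at almost every $P\in N(G)$ generated by an SCM compatible with $G$.

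The null exception plays the role of faithfulness. Without it, the complete diagram would remain a possible explanation of all data. No restriction is placed on how a learner uses $P$.

### 2.1 The Shadow Criterion

We first put imitability with a known diagram in a convenient form.

**Definition 2.2.** A set $U\supseteq S$, with $D=U\setminus X$, is *admissible* in $G$ if:

- **(A1)** $pa(D)\subseteq U$;
- **(A2)** for every $d\in D$, the c-component of $d$ in $An(U_{\le d})$ is contained in $D$.

*Cloning on $U$* draws each action $x\in U$ from $P(x\mid U_{<x})$ and every other action uniformly.

Lemma 3.1 and Appendix D show that an admissible set exists exactly when imitation is possible with $G$ known. By the completeness theorem of [2], this is a reformulation of the sequential $\pi$-backdoor criterion for a reward with parents $S$.

The second ingredient locates the confounders that data cannot reveal.

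**Definition 2.3.** A *saturation* of $G$ is a maximal diagram containing $G$ with the same linked pairs. The *core* $J$ of $G$ is obtained from a saturation by deleting every bidirected edge parallel to a directed edge. The *shadow* $sh(d)$ is the largest set $T$ such that, in $J$,
$$Pa(T)\subseteq pa(d),\qquad sib(T)\subseteq T\cup sib(d).$$

The core does not depend on the saturation chosen (Lemma 3.2). The shadow exists because both conditions are preserved by unions. Informally, whatever influences the shadow of $d$ can already influence $d$, so a confounder between them leaves no trace.

**Definition 2.4.** $G$ satisfies the *shadow criterion* if it has an admissible set $U$ such that $sh(d)\cap X=\emptyset$ for all $d\in U\setminus X$.

**Theorem 2.5 (main result).** *A diagram is learnable if and only if it satisfies the shadow criterion. The criterion can be tested in polynomial time. A single safe learner succeeds on all learnable diagrams, using behavior cloning on covariates that it selects from the data.*

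Section 3 proves sufficiency and the running time. Section 4 proves necessity.

## 3 Finding an Imitating Policy from Demonstrations

The following procedure plays the role of FindOx in [2].

**Algorithm 1: Grow$(G)$.** Start with $U=S$. Apply these rules until nothing changes, then return $U$.

- **(R1)** Add to $U$ a parent of a member of $U\setminus X$.
- **(R2)** Suppose there is a path $w\leftrightarrow d_1\leftrightarrow\cdots\leftrightarrow d_k$ with all $d_i\in U\setminus X$ and $w\notin U\setminus X$. Suppose also that $w\in An(u)$ for some $u\in U$ with $u<d_k$. If $w\in X$, fail. Otherwise add $w$ to $U$.

**Lemma 3.1.** *Grow returns the least admissible set, and fails if there is none. Cloning on a set admissible in $G$ imitates in every SCM compatible with $G$.*

The data do not determine $G$, but generically they determine its core.

**Lemma 3.2.** *The core $J$ of $G$ is well defined, and $N(J)=N(G)$. For any domains, $N(G)=N(H)$ if and only if $G$ and $H$ have the same core.*

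**Lemma 3.3.** *If $G$ satisfies the shadow criterion, so does its core $J$. A set that witnesses the criterion for $J$ is admissible in every diagram with core $J$.*

**Algorithm 2: Imitate$(P)$.**

1. Among diagrams $H$ with $P\in N(H)$, choose one minimizing $\dim N(H)$.
2. Compute its core $J$ and $U=\text{Grow}(J)$.
3. Abstain if Grow fails, or if the shadow of some $d\in U\setminus X$ contains an action.
4. Otherwise return cloning on $U$.

**Theorem 3.4.** *Imitate is safe. If $G$ satisfies the shadow criterion, Imitate returns a policy at almost every $P\in N(G)$.*

*Proof.* By (N1), almost every $P\in N(G)$ lies only in models $N(H)$ that contain $N(G)$. For such $P$, (N2) shows that step 1 selects $H$ with $N(H)=N(G)$. By Lemma 3.2, $J$ is the core of $G$.

If the algorithm answers, $U$ is admissible in $G$ by Lemma 3.3, and the policy imitates by Lemma 3.1. If $G$ satisfies the criterion, then so does $J$. The least admissible set of $J$ is then a witness, so the algorithm answers. ∎

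**Testing the criterion.** To decide whether $A$ is carried, start from the c-component of its last variable. Repeatedly delete a sink outside $A$ and keep the c-component of that variable. Every carrier of $A$ survives, so $A$ is carried exactly when the final set carries it.

Linked pairs can therefore be found in polynomial time, and a saturation is obtained by trying each missing edge. The shadow of $d$ is obtained from $pa(d)$ by repeatedly deleting members that violate Definition 2.3. Grow needs only graph searches, and it suffices to check the criterion on its output.

**Finite samples.** Given $m$ independent demonstrations, replace membership in step 1 by distance at most $m^{-1/3}$ from the empirical distribution. Each $N(H)$ is closed in the open simplex. So, almost surely, for all large $m$ the accepted models are exactly those containing $P$. For almost every $P$, the decision and the set $U$ are then eventually correct, and the empirical conditionals converge to the imitating policy.

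## 4 Necessity of the Shadow Criterion

Exhibiting a non-imitable diagram with the same equality constraints would not prove necessity. A learner might exclude that diagram through an inequality constraint. It might also find a policy suited to the particular distribution, as in the practical imitability of [1]. We need an open set of distributions on which both options fail.

**Theorem 4.1.** *Suppose $G$ violates the shadow criterion, and let $\varepsilon>0$. There are finite domains, a reward $Y(S)\in\{0,1\}$, a diagram $H$ with $N(H)=N(G)$, and a nonempty open set $O\subseteq N(G)$ such that every $P\in O$ is generated both*

1. *by an SCM compatible with $G$, and*
2. *by an SCM compatible with $H$ in which $\mathbb E[Y]\ge1-\varepsilon$, but $\mathbb E[Y\mid do(\pi)]\le\varepsilon$ for every policy $\pi$.*

Take $\varepsilon<1/2$. Safety for $H$ forces a learner to abstain almost everywhere on $O$, so $G$ is not learnable. This completes the proof of Theorem 2.5.

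The construction makes each variable forward the values of its parents. A value that reaches $S$ only through an action could be falsified by the imitator. We therefore protect it with an authentication tag [16], extending the array-lookup example in [2]. The key is split along the bidirected path in (R2), and its last share appears only after the imitator has committed. The reward can then verify every variable collected by Grow.

If an action lies in the shadow of one of these variables, an undetectable confounder lets that variable raise an alarm when the expert is replaced. The imitator can neither prevent the alarm nor conceal it.

## 5 Examples and a Trembling Expert

Every diagram in the following table is imitable when known.

| # | Diagram | Order | $S$ | Learnable? |
|---|---|---|---|---|
| 1 | $z\to x\to y$, $z\to y$ | $z,x,y$ | $\{y\}$ | No: $x\in sh(y)$ |
| 2 | Row 1 with $y\to w$, $x\leftrightarrow w$ | $z,x,y,w$ | $\{y\}$ | Yes: $U=\{z,x,y\}$ |
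| 3 | $x_1\to w\to x_2$, $x_1\leftrightarrow z$ | $x_1,z,w,x_2$ | $\{z,x_2\}$ | No: $x_1\in sh(z)$ |
| 4 | Row 3 with $i\to x_1$ | $i,x_1,z,w,x_2$ | $\{z,x_2\}$ | Yes: $U=\{z,x_2\}$ |

Row 3 is Figure 2c of [2]. Its core contains $x_1\to z$. In row 4 that edge would link $i$ and $z$, so it is excluded.

A diagram without bidirected edges is its own core, and there $x\in sh(d)$ means $Pa(x)\subseteq pa(d)$. So even an ordinary Markov decision process, with the whole trajectory as target, is not learnable. It becomes learnable if each action also responds to its own recorded cue with no other edges.

A second source of data removes these obstacles. Let $P_\eta$ be the distribution when each of the expert's actions is independently replaced by a uniform one with probability $\eta$, as in noise-injected demonstrations [17]. The learner need not know $\eta$ or which actions were replaced. Following the ideas of stability [18] and invariant prediction [19], call $U\supseteq S$ *stable at $\eta$* if
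$$P_\eta(U_{\le d})=P_\eta(U_{<d})\,P(d\mid U_{<d})\quad\text{for all }d\in U\setminus X.$$

**Theorem 5.1.** *Fix any SCM compatible with $G$ whose distribution $P$ is positive. Every admissible set is stable at every $\eta$. For all but finitely many $\eta\in(0,1]$, cloning on any set stable at $\eta$ imitates.*

*Proof.* Trembling preserves compatibility with $G$, and leaves $Q[K]$ unchanged when $K\cap X=\emptyset$. The first claim therefore follows from equation (3) in Appendix C.

For each of the finitely many sets $U$, stability is a system of polynomial equations in $\eta$. It holds for finitely many $\eta$ or for all $\eta$. In the latter case it holds at $\eta=1$, so
$$P_1(U)=\prod_{d\in U\setminus X}P(d\mid U_{<d})\prod_{x\in U\cap X}|\mathrm{dom}\,x|^{-1}.$$
Cloning on $U$ multiplies $P_1(V)$ by $\prod_{x\in U\cap X}|\mathrm{dom}\,x|\,P(x\mid U_{<x})$, which depends only on $U$. The resulting law of $U$ is $P(U)$. ∎

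Searching for a stable set thus succeeds in every diagram that satisfies the sequential $\pi$-backdoor criterion. No genericity of the environment is needed.

## 6 Limitations & Societal Impact

(1) The learner must know $S$, and a hidden reward must be unconfounded. Some assumption of this kind is unavoidable, since demonstrations say nothing about a variable that is never recorded and has no effects. (2) The criterion is tested in polynomial time, but step 1 of Imitate searches over diagrams. Its guarantee is asymptotic, for finite domains and positive distributions. We report no experiments. (3) Learnability is a property of the diagram. When it fails, a safe learner may still answer at some distributions, and our counterexamples use large domains.

As noted in [2], imitation can serve impersonation. Theorem 4.1 also describes a defense: a check on the expert's identity that is invisible in the expert's records.

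## 7 Conclusion

Demonstrations can replace the causal diagram exactly when the diagram is imitable and no action lies in the shadow of a variable that imitation needs. In those cases behavior cloning on learned covariates suffices. In all other cases every safe learner must abstain on a set of positive measure.

## Appendix A: Carriers and Cores

**Lemma A.1.** *(a) A carried set $A$ has the same last variable as each of its carriers, and has a largest carrier $K(A)$.*

*(b) If $L$ is connected, meets $K(A)$, and has $snk(L)\subseteq Pa(K(A))$, then $L\subseteq K(A)$. In particular, $K(A')=K(A)$ whenever $K(A)$ carries $A'$.*

*Proof.* The last variable of a carrier $K$ is a sink, and is also last in $Pa(K)$. So all carriers of $A$ meet, and their union is a carrier. In (b), a sink of $L$ outside $K(A)$ has a child in $K(A)$. Hence $L\cup K(A)$ carries $A$. ∎

Write $\langle b\rangle=K(\{b\})$ for the largest connected set whose only sink is $b$. A pair $a<b$ is linked exactly when at least one of the following holds:

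- **(i)** $a\in pa(\langle b\rangle)$;
- **(ii)** some connected set containing $a$ and $b$ has all its sinks in $\{a,b\}$.

Call a diagram *closed* if it contains $a\to b$ whenever (i) holds, and $a\leftrightarrow b$ whenever (ii) holds.

**Lemma A.2.** *Adding one of these edges does not change $\mathcal A$. Hence every saturation is closed.*

*Proof.* Suppose a carrier $L$ uses the new edge. In case (i) it contains $b$, and we enlarge it by $\langle b\rangle$. In case (ii) it contains $a$ and $b$, and we enlarge it by the set in (ii). In the old diagram the enlarged set is connected, has no additional sinks, and loses no member of $Pa(L)$. ∎

For closed $H$, let $H^\circ$ be $H$ without the bidirected edges parallel to directed ones. This is the maximal arid projection of [13]. Its adjacent pairs are the linked pairs of $H$. Write $y\sqsubseteq v$ for $y\in\langle v\rangle_H$. This is a partial order by Lemma A.1(b).

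**Lemma A.3.** *Let $H$ be closed.*

*(a) For $y\ne v$, $y\sqsubseteq v$ holds exactly when both $y\to v$ and $y\leftrightarrow v$ are present. It implies $Pa(y)\subseteq pa(v)$.*

*(b) Suppose $y\sqsubseteq v$, $y'\sqsubseteq v'$, and $y=y'$ or $y\leftrightarrow y'$. Then $v=v'$ or $v\leftrightarrow v'$.*

*(c) Let $L$ be connected, and let $L_0$ be its set of $\sqsubseteq$-maximal elements. Then $L_0$ is connected in $H^\circ$ and carries whatever $L$ carries. Hence $\mathcal A(H^\circ)=\mathcal A(H)$.*

*(d) In $H^\circ$, a connected set with one sink is a singleton.*

*Proof.* Part (a) is immediate from closedness. For (b), the set $\langle v\rangle\cup\langle v'\rangle$ witnesses (ii).

For (c), map each element of $L$ to a maximal element above it. By (b), paths in $L$ become walks in $L_0$. By (a), their edges survive in $H^\circ$. Part (a) also gives $Pa(L_0)=Pa(L)$ and $snk(L_0)=snk(L)$.

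For (d), the sink $b$ of a larger set would have a bidirected neighbor in $\langle b\rangle_H$. By (a), that edge was deleted. ∎

**Lemma A.4.** *In any diagram, suppose $Pa(T)\subseteq pa(b)$ and $sib(T)\subseteq (T\cup sib(b))+b$. If $L$ contains $b$ and carries $A$, then $L\setminus T$ carries $A$.*

*Proof.* A path from $L\setminus T$ to $b$ can enter $T$ only from a sibling of $b$, so it can be shortened to avoid $T$. Every member or parent of $T$ is a parent of $b$. Hence deleting $T$ creates no sink and preserves $Pa(L)$. ∎

The edge change in the next proof is in the spirit of the mark changes of [20].

**Lemma A.5.** *If $G\subseteq H$ have the same linked pairs, then $\mathcal A(G)=\mathcal A(H)$.*

*Proof.* By Lemma A.2, assume $H$ is closed. Among subgraphs of $H$ with the same $\mathcal A$ as $G$, take one with the most directed edges. Close it, which stays inside $H$, and apply $\circ$. Call the result $G$ again. If $G$ has all directed edges of $H$, then $G=H^\circ$ and we are done.

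Otherwise let $b$ be the last variable for which $Z=pa_H(b)\setminus pa_G(b)$ is nonempty. Each $a\in Z$ is a sibling of $b$ in $G$. Let $T_a$ be the c-component of $a$ in $pa_G(b)+a$, taken in $G$. Then $T_a\subseteq\langle b\rangle_H$, so $pa_G(T_a)\subseteq pa_G(b)\cup Z$.

Some $a\in Z$ has $pa_G(T_a)\cap Z=\emptyset$. If not, send each $a$ to a member of this intersection and take a cycle of the resulting map. The union of $\{b\}$ and the sets $T_a$ along the cycle is connected in $G$ with only sink $b$. This contradicts Lemma A.3(d). Fix such an $a$.

Let $t\notin T_a+b$ be a $G$-sibling of some $y\in T_a$. By Lemma A.3(b), $t\leftrightarrow b$ is in $H$, so $t$ and $b$ are adjacent in $G$. The edge is not $t\to b$, since $t\notin T_a$. If it were $b\to t$, then $y\sqsubseteq b\sqsubseteq t$ in $H$. This would give $y\in pa_H(t)\setminus pa_G(t)$, contrary to the choice of $b$. So $t\leftrightarrow b$ is in $G$.

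Lemma A.4 now applies to $T_a$ in $G+(a\to b)$. Any newly carried set $A$ has a carrier $L\ni b$ that avoids $T_a$. But in $G$, $L$ carries $A$ if $a\notin A$, and $L+a$ carries $A$ if $a\in A$. So $a\to b$ can be added without changing $\mathcal A$, contrary to the choice of $G$. ∎

**Lemma A.6.** *Let $H$ be closed, and compute shadows in $J=H^\circ$.*

*(a) If $x\in sh(d)$, then $\mathcal A(J+(x\leftrightarrow d))=\mathcal A(J)$.*

*(b) $\langle d\rangle_H-d\subseteq sh(d)$.*

*(c) If $a\in sh(d)$, then $sh(a)\subseteq sh(d)$.*

*Proof.* (a) By Lemma A.4, $sh(d)$ can be deleted from any carrier that uses the new edge.

(b) Put $T=\langle d\rangle_H-d$. By Lemma A.3(a), $Pa(T)\subseteq pa(d)$. Let $t\notin T$ be a $J$-sibling of $y\in T$. Then $t\ne d$, and $t\leftrightarrow d$ is in $H$ by Lemma A.3(b). An edge $t\to d$ would put $t$ in $T$. An edge $d\to t$ would give $y\sqsubseteq t$, so $y\leftrightarrow t$ would not be in $J$. Hence $t\leftrightarrow d$ is in $J$.

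(c) We have $pa(a)\subseteq pa(d)$ and $sib(a)\subseteq sh(d)\cup sib(d)$. So $sh(a)\cup sh(d)$ satisfies both conditions of Definition 2.3. ∎

## Appendix B: What the Data Determine

Call an SCM *noisy* if the probabilities of each variable's values, given its parents and shared exogenous variables, are bounded below by a positive constant. The next lemma adapts the tangent-space method of [12].

**Lemma B.1.** *Let a noisy SCM $M$ compatible with $G$ generate $P$. Every $P'\in N(G)$ close enough to $P$ is generated by an SCM compatible with $G$. As $P'\to P$, its laws under all policies converge uniformly to those of $M$.*

*Proof.* Fix a positive product distribution $p$. Suppose $K$ carries $A$, and let $f=\prod_{v\in A}f_v(v)$, where each $f_v$ has mean zero under $p$. We can write
$$z:=p(K)f=\prod_{v\in K}g_v(v,pa(v)),$$
where each $g_v$ sums to zero over the values of $v$. To do so, give each sink the factor $p(v)f_v(v)$. Give every other member of $K$ a nowhere-zero function of its value with sum zero. What remains is a product of univariate functions of members of $pa(K)$. Assign each of these to a child in $K$.

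Take finitely many such pairs $(K_j,z_j)$. Put independent uniform signs on the edges of a spanning tree of each $K_j$. Let $\sigma_{jv}$ be the product of the signs of tree $j$ at $v$. Add $\sum_j\epsilon_{jv}\sigma_{jv}g_{jv}$ to the conditional distribution of $v$.

For small $\epsilon_{jv}$ this defines a compatible SCM, and $t_j=\prod_{v\in K_j}\epsilon_{jv}$ can be any small real number. The product of $\sigma_{jv}$ over all of $K_j$ is $1$. Over a proper nonempty subset it has mean zero. Expanding therefore gives
$$Q_t[R]=\sum_{I}\Big(\prod_{j\in I}t_jz_j\Big)\,Q\Big[R\setminus\bigcup_{j\in I}K_j\Big],\tag{1}$$
where $I$ ranges over index sets whose $K_j$ are disjoint subsets of $R$.

Let $\Lambda_A$ be the span of the functions $f$ above. Take one pair for each $A\in\mathcal A(G)$ and each element of a product basis of $\Lambda_A$, with carrier $K(A)$. There are $\dim N(G)$ pairs.

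The derivative of $t\mapsto Q_t[V]$ at $0$ is injective. Indeed, given a nonzero direction $\dot t$, take a minimal $K$ among the $K_j$ with $\dot t_j\ne0$. By (1), the derivative of $Q_t[K]$ is $\sum_{K_j=K}\dot t_jz_j$, which is nonzero. By Fact 1.2(a), the derivative of $Q_t[V]$ is then nonzero too.

By the inverse function theorem, the image contains a neighborhood of $P$ in $N(G)$. Taking $|\epsilon_{jv}|=|t_j|^{1/|K_j|}$ gives the convergence. ∎

Apply this lemma to an SCM of independent variables. By Fact 1.2(a) and (N1), $G\subseteq H$ implies $N(G)\subseteq N(H)$. With (N2) we obtain
$$G\subseteq H,\quad \mathcal A(G)=\mathcal A(H)\quad\Longrightarrow\quad N(G)=N(H).\tag{2}$$

**Lemma B.2.** *Suppose $N(H)=N(H')$. Then $\mathcal A(H)=\mathcal A(H')=:\mathcal A$. Further, let $B\subseteq A$ belong to $\mathcal A$, and suppose $A\setminus B\subseteq E\subseteq A$ for some nonempty $E\notin\mathcal A$. Then the last variable of $B$ lies in $K_H(A)$ if and only if it lies in $K_{H'}(A)$.*

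*Proof.* Let the product distribution $p$ give probability $1/3$ to the first value of each variable. Let $\phi_v$ equal $2$ at that value and $-1$ elsewhere. Then $\phi_v$ has mean zero and $\phi_v^2=\phi_v+2$. Write $\phi_A=\prod_{v\in A}\phi_v$.

By the preceding proof, the tangent space of $N(H)$ at $p$ is $\bigoplus_{A\in\mathcal A(H)}p\Lambda_A$. The spaces $\Lambda_A$ are orthogonal under $p$, so the tangent space determines $\mathcal A$.

By Lemma A.1, the last variable of $B$ lies in $K(A)$ exactly when $K(B)$ meets $K(A)$. Suppose these carriers meet in only one of the two diagrams. By (1), for small $t$ the common model contains both
$$p\,(1+t\phi_A+t\phi_B)\quad\text{and}\quad p\,(1+t\phi_A+t\phi_B+t^2\phi_A\phi_B).$$
Limits of secant directions of an embedded manifold are tangent, so $p\phi_A\phi_B$ is tangent at $p$. But $\phi_A\phi_B=\phi_{A\setminus B}\prod_{v\in B}(\phi_v+2)$ has a nonzero component in $\Lambda_E$. This contradicts $E\notin\mathcal A$. ∎

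**Lemma B.3.** *Suppose $N(H)=N(H')$, with $a\leftrightarrow b$ in $H$ and $a\to b$ in $H'$. Then $H^+=H+(a\to b)$ has the same family $\mathcal A$ as $H$.*

*Proof.* Suppose not. Choose $E\in\mathcal A(H^+)\setminus\mathcal A$ whose last variable $v$ is as early as possible. Subject to this, choose $E$ maximal. Put $K=K_{H^+}(E)$.

Since $K$ does not carry $E$ in $H$, it contains $b$. It also contains $a$, because $K+a$ carries $E$ in $H^+$. So $Pa(K)$ is the same in both diagrams, and $a$ must be an $H$-sink of $K$ outside $E$.

For $y\in K\setminus E$, maximality gives $E+y\in\mathcal A$. Put $K_y=K_H(E+y)$. Then $v\in K_y\subseteq K$ and $K_a=K$. Also $y$ is an $H$-sink of $K_y$, because $E\notin\mathcal A$.

Let $A=E+a+b$, so that $K_H(A)=K$. Put $K'=K_{H'}(A)$. Lemma B.2 for $\{a,b\}\subseteq A$ gives $b\in K'$. So $a$ is not a sink of $K'$ in $H'$, and $K'$ carries $E+b$. Hence $b\notin E$ and $K'=K_{H'}(E+b)$.

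Let $R$ be the largest connected set containing $b$ whose set $C$ of $H^+$-sinks lies in $(E\setminus K_b)+b$. Then $a\in R$, and $R\subseteq K$ by Lemma A.1. Also $v\notin R$, since $v$ would be a sink, whereas $v\in K_b-b$. By the choice of $v$, every set that $R$ carries in $H^+$ belongs to $\mathcal A$.

*Case 1: $b\notin C$.* The last variable $r$ of $R$ lies in $K\setminus K_b$. Lemma B.2 for $C+a+b\subseteq A$ gives $r\in K'$. The same lemma for $C+b\subseteq E+b$ gives $r\notin K'$. This is a contradiction.

*Case 2: $b\in C$.* Let $L=K_H(C\cup(pa(R)\setminus R))$. The set $L\cup R$ is connected and has its $H^+$-sinks in $C$, so $L\subseteq R$. Since $b\in Pa(L)$ has no child in $R$, we have $b\in L$. The $H$-sinks of $L$ lie in $C\subseteq E+b$. Lemma A.1 gives $L\subseteq K_b$, and therefore
$$pa(R)\setminus R\subseteq pa_H(K_b).\tag{†}$$

Among the variables $y\in K\setminus E$ with $y\notin R-b$ and $K_b\subseteq K_y$, choose one with $K_y$ largest. There is at least one, namely $b$. Since $y\notin E+a$, it has an $H$-child $c\in K$, and $c\notin K_y$.

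Follow a bidirected path in $K$ from $c$ to $a$, stopping at the first variable $y'\notin E$. Call this segment $\Pi$; it may consist of $c$ alone. Lemma A.1 gives $\Pi\subseteq K_{y'}$. Thus $y\in pa_H(K_{y'})$, and the same lemma gives $K_y\subseteq K_{y'}$. The inclusion is strict because of $c$. By the choice of $y$, we have $y'\in R-b$.

The set $\Pi-y'\subseteq E$ avoids $K_b$. Otherwise Lemma A.1 would put $c$ in $K_b\subseteq K_y$. Maximality of $R$ now gives $\Pi\subseteq R$, so $y$ has a child in $R$. Hence $y\ne b$, and so $y\in pa(R)\setminus R$. By (†), $y$ has an $H$-child in $K_b\subseteq K_y$. This contradicts that $y$ is a sink of $K_y$. ∎

**Proof of Lemma 3.2.** Let $\hat G$ be any saturation of $G$. Lemmas A.5 and A.3(c), together with (2), give $N(G)=N(\hat G)=N(\hat G^\circ)$. So equal cores imply equal models.

Conversely, suppose $N(G)=N(H)$, and take any saturations $\hat G$ and $\hat H$. By Lemma B.2 they have the same linked pairs. Suppose $a\to b$ is in $\hat H$ but not in $\hat G$. Then $a\leftrightarrow b$ is in $\hat G$ by closedness, and Lemma B.3 contradicts the maximality of $\hat G$. By symmetry the directed edges agree, so $\hat G^\circ=\hat H^\circ$. Taking $H=G$ shows that the core is well defined. ∎

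## Appendix C: Admissible Sets

**Proof of Lemma 3.1.** Let $U'$ be admissible and suppose the current set is contained in it. Rule (R1) preserves this by (A1). In (R2), applying (A2) at the latest $d_i$ gives $w\in U'\setminus X$. So Grow stays inside $U'$ and does not fail.

Conversely, suppose Grow returns $U$. Then (A1) holds. A violation of (A2) at $d$ gives a path as in (R2), with $d_k=d$ and $w\in An(u)$ for some $u\in U_{\le d}$. If $u=d$, replace it by a suitable parent of $d$. Then (R2) applies, a contradiction. So $U$ is admissible.

Now let $U$ be admissible and $d\in D$. Put $W=An(U_{\le d})$, and let $K$ be the c-component of $d$ in $W$. Then $P(W)=Q[K]\,Q[W\setminus K]$. The first factor depends only on $U_{\le d}$, and the second does not involve $d$. Summing out $W\setminus U$ gives
$$P(U_{\le d})=Q[K]\,h,\qquad P(U_{<d})=Q[K-d]\,h\tag{3}$$
for a function $h$ of $U_{<d}$.

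The set $K$ is also the c-component of $d$ in $D_{\le d}$. So the factor $Q[K]/Q[K-d]$ takes $P(U_{<d})$ to $P(U_{\le d})$, and takes $Q[D_{<d}]$ to $Q[D_{\le d}]$. Here $0/0$ is read as $0$. Induction along $U$ yields
$$P(U)=Q[D]\prod_{x\in U\cap X}P(x\mid U_{<x}).$$
Under cloning, $U$ contains its own ancestors, and its law is this same product. ∎

**Proof of Lemma 3.3.** *From $G$ to $J$.* Let $U$ witness the criterion for $G$, and put $D=U\setminus X$. Let $\sqsubseteq$ be the order of a saturation $\hat G$. Define
$$D'=\{y: y\sqsubseteq d\text{ for some }d\in D\},\qquad U'=U\cup D'.$$
By Lemma A.6(b) and (c), no action lies in $D'$ or in the shadow of a member of $D'$. It remains to show that $U'$ is admissible in $J$. We use the following observation:

(∗) If $y\sqsubseteq v$ and $z\to y$ in $J$, then $z\sqsubseteq v$ or $z\in pa_G(\langle v\rangle_G)$.

Indeed, $z\to v$ is in $J$, so $z$ and $v$ are linked in $G$. Case (i) is the second alternative. In case (ii), $\hat G$ has both edges between them, which is the first alternative.

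For $d\in D$, (A2) in $G$ gives $\langle d\rangle_G\subseteq D$. So (∗) proves (A1) for $U'$.

Fix $e\in D'$. Follow directed paths backward from $U'_{\le e}$, using (∗) and (A1) for $U'$. This shows that every $y\in An_J(U'_{\le e})\setminus D'$ satisfies $y\sqsubseteq w$ for some $w\in An_G(U_{\le e})$.

If (A2) fails at $e$, such a $y$ begins a path $y\leftrightarrow e_1\leftrightarrow\cdots\leftrightarrow e_k=e$ in $J$, with all $e_i\in D'$. Choose $d_i\in D$ with $e_i\sqsubseteq d_i$. By Lemma A.3(b), $L=\{w,d_1,\dots,d_k\}$ is connected in $\hat G$. Since $y\notin D'$, the element $w$ is maximal in $L$. The last variable $d$ of $L$ is also maximal, and it lies in $D$ because $w\le e\le d_k$.

By Lemma A.3(c), $w$ and $d$ are connected in $J$ within $L$. The ends of a bidirected edge of $J$ are linked in $G$ by (ii), so they are connected in $G$ through their own ancestors. Hence $w$ is in the c-component of $d$ in $An_G(U_{\le d})$. Then $w\in D$ and $y\in D'$, a contradiction.

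*From $J$ to every diagram with core $J$.* Let $U$ witness the criterion for $J$, and put $D=U\setminus X$. Admissibility passes to subgraphs, so it suffices to treat a saturated $H$ with $H^\circ=J$. Its directed edges are those of $J$, so (A1) holds.

For $d\in D$, let $L$ be its c-component in $An(U_{\le d})$, taken in $H$. The set $L_0$ of maximal elements contains $d$ and is connected in $J$, so $L_0\subseteq D$. By Lemma A.6(b), every other member of $L$ lies in the shadow of a member of $D$. It is therefore a parent of $D$ and is not an action, so it lies in $D$. ∎

## Appendix D: Proof of Theorem 4.1

Run Grow on $G$. Either it fails, or it returns $U$ and some action $x$ lies in $sh(d)$ for some $d\in U\setminus X$.

**Step 1: the environment.** Let $F$ be a finite field of characteristic two and size $q$. The value of each variable is a list of elements of $F$, consisting of:

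- a copy of the value of each of its parents in $G$;
- a *flag*, which is uniform for actions and zero for other variables;
- the shares and tag described next.

Consider an application of (R2), including a failing one, with path $w\leftrightarrow d_1\leftrightarrow\cdots\leftrightarrow d_k$. Give each edge of the path a fresh uniform exogenous element of $F^2$. Each variable on the path adds the elements on its edges. The variable $d_i$ records its sum as a *share* $\xi_i$. The variable $w$ uses its sum $\kappa=(\alpha,\beta)$ as a key and records the *tag*
$$\tau=h(\kappa,m)=\beta+\sum_{i\ge1}m_i\alpha^i,$$
where $m$ lists the other entries of $w$. Thus $\kappa=\sum_i\xi_i$, and any $k$ of $\kappa,\xi_1,\dots,\xi_k$ are independent and uniform.

Each variable receives at most one tag. All lists have length at most some $\ell$ independent of $q$. This defines an SCM $M$ compatible with $G$.

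If Grow fails, put $M'=M$. Otherwise modify $M$ as follows to obtain $M'$. The expert's flag at $x$ is a uniform exogenous variable $\nu$, shared with $d$. The flag of $d$ is $\nu$ minus the actual flag of $x$. Under the expert, $M$ and $M'$ have the same distribution.

**Step 2: the reward.** From the values of $S$, compute a *claimed value* for each variable, in the order in which Grow treated it.

- For members of $S$, use the actual value.
- In (R1), read the parent's value from the claimed value of its child.
- In (R2), read the value of $w$ from the claimed value of $u$, following the nested copies along a directed path from $w$ to $u$. Check its tag, using the sum of the claimed shares as the key.

Let $Y=1$ if all checks pass and all claimed flags of non-actions are zero. Under the expert, $Y=1$ always.

**Step 3: every policy fails in $M'$.** Fix a policy and an application of (R2). Read a pair $(m',\tau')$ for $w$ from the actual value of $u$. Call it a *forgery* if $\tau'=h(\kappa,m')$, and either $w$ is an action or the pair differs from the actual value of $w$.

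Condition on $\xi_1,\dots,\xi_{k-1}$ and on all randomness outside this application, including the policy's. The key remains uniform. Since $u<d_k$, the value of $u$ depends on the key only through the tag issued by $w$.

If $w$ is an action, no tag is issued from the key, and a forgery has probability $1/q$. Otherwise $m$ is fixed, $\tau$ is independent of $\alpha$, and $(m',\tau')$ is a function of $\tau$. A forgery requires $m'\ne m$ and
$$\tau'-\tau=\sum_i(m'_i-m_i)\alpha^i.$$
At most $\ell$ values of $\alpha$ solve this equation. There are at most $n$ applications of (R2), so some forgery occurs with probability at most $n\ell/q$.

Suppose there is no forgery and all checks pass. Non-actions copy their parents faithfully. By induction along Grow, every claimed value is then the actual value.

If Grow failed, passing its last check would itself be a forgery. If Grow did not fail, $Y=1$ requires the actual flag of $d$ to be zero. This has probability $1/q$, since under a policy nothing before $d$ depends on $\nu$. In both cases
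$$\mathbb E[Y\mid do(\pi)]\le(n\ell+1)/q.$$
Choose $q$ so that this is less than $\varepsilon/3$.

**Step 4: noise.** Fix $\theta\in(0,1)$. Independently replace entries by uniform ones as they are generated, with the following probabilities:

- $1-\theta$ for copied entries and non-action flags;
- $1-\theta^{1/(k+1)}$ for the tag and for each share of an application of (R2).

When $M'\ne M$, use instead probability $1-\sqrt\theta$ for each of the flags of $x$ and $d$ in $M'$. Under the expert, the flag of $x$ is then uniform. Independently of it, the flag of $d$ is set to zero with probability $\theta$ and is uniform otherwise.

The resulting SCMs $M_\theta$ and $M'_\theta$ are therefore noisy and generate the same distribution $P^*$. For $\theta$ close to $1$, the expert's reward in $M'_\theta$ exceeds $1-\varepsilon/2$, and every policy's reward is below $\varepsilon/2$.

**Step 5: moving to a diagram with the same model.** If Grow failed, take $H=G$. Otherwise take $H=J+(x\leftrightarrow d)$. Lemma A.6(a), (2) and Lemma 3.2 give $N(H)=N(G)$. We show that $M'_\theta$ can be implemented in $H$.

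All directed edges of $G$, and the edge $x\to d$, belong to $J$. So only the shares and tags need a new implementation. None of them belongs to an action, and each application of (R2) has its own exogenous variables. Hence, under the expert or any policy, an application contributes to the joint probability of all entries exactly the factor
$$q^{-2k}\Big(\theta\,\mathbf 1\big\{\tau=h(\textstyle\sum_i\xi_i,\,m)\big\}+(1-\theta)/q\Big).\tag{4}$$
It suffices to reproduce this factor for each fixed $m$.

Let $L=\{w,d_1,\dots,d_k\}$, which is connected in a saturation of $G$. By Lemma A.3, its set $L_0$ of maximal elements is connected in $J$, and each member of $L\setminus L_0$ has a child in $L_0$. Choose one such child for each. Generate the entries as follows.

1. Members of $L\setminus L_0$ draw their share or tag uniformly.
2. Each $d_i\notin L_0$ contributes $\xi_i$ to its chosen child. If $w\notin L_0$, its chosen child reads $(m,\tau)$ and draws, as $w$'s contribution, a uniform solution $\kappa$ of $h(\kappa,m)=\tau$.
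3. Put independent uniform elements of $F^2$ on the edges of a spanning tree of $L_0$. Each member of $L_0$ adds the elements on its edges to the contributions it receives. It records the sum as its share. If it is $w$, it instead uses the sum as the key $\kappa$ for its tag.
4. Each member of $L_0$ replaces its output by a uniform one with probability $1-\theta^{1/|L_0|}$.

Before the replacements, $(\kappa,\xi_1,\dots,\xi_k)$ is uniform on the tuples with sum zero, and $\tau=h(\kappa,m)$. If any replacement occurs, the shares and the tag are independent and uniform. No replacement occurs with probability $\theta$, so we obtain (4).

We now have a noisy SCM compatible with $H$ whose laws, under the expert and under every policy, are those of $M'_\theta$.

**Step 6: the open set.** Apply Lemma B.1 to this SCM and to $M_\theta$. Both generate $P^*$. Any sufficiently small neighborhood $O$ of $P^*$ in $N(G)=N(H)$ has the required properties. ∎
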